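# The Price of the Split: Optimal Sample Complexity of Differentially Private Vertical Federated Data Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated data synthesis, $m$ parties hold different attributes of the same individuals, and an untrusted server builds synthetic data from their differentially private messages. We determine how many records this takes when the parties share no secret and each holds $d$ binary attributes. Fix $k,m\ge2$, and put $r=\min(m,k)$ and $N=d^{\,k-\lceil k/m\rceil}\epsilon^{-2(r-1)}$. Learning a bounded-degree Markov random field of order $k$ to total variation distance $\alpha$ takes $\tilde\Theta(Nd/\alpha^2)$ records. Preserving all $k$-way marginals of an arbitrary distribution takes $\tilde\Theta(N/\alpha^2)$ records once $\alpha$ is inverse-logarithmic; for constant $\alpha$, this lower bound loses $O(\alpha)$ in the exponent. Two rounds attain both rates. The lower bounds hold for fully interactive protocols with polynomially many messages of any length. For one-round protocols, the exponent $k-\lceil k/m\rceil$ becomes $k-1$. The main tool is an inequality that bounds the power of a multi-party protocol to detect a correlation by a product of the parties' leakages on uncorrelated data.

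## 1 Introduction

The leading methods for differentially private (DP) synthesis of tables select low-order marginals, measure them, and fit a Markov random field (MRF) [8]. With a trusted curator, the cost in records is understood. At constant accuracy and privacy, all $k$-way marginals of $d$ attributes take $\tilde\Theta(\sqrt d)$ records [7, 16], and a bounded-degree MRF takes $\tilde\Theta(d)$ [5]. Neither exponent depends on $k$.

Zhao et al. [25] brought this approach to vertically partitioned data. In their system, VertiMRF, each party sends one message, from which the server assembles a global MRF. They name the loss of cross-party information and the curse of dimensionality as central obstacles, and they observe that the error grows with the number of parties. Their sketch-based variant relies on a key hidden from the server. Their variant without a key uses randomized response, and its variance bound corresponds to about $d^k$ records. It has remained open how much of this cost is inherent.

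Matching bounds are known for two parties and second moments [3, 9, 21], and for joint moments when each entry of the table is randomized separately [2]. A lower bound for synthesis faces three further challenges.

*C1: Losses must multiply across parties.* A reduction to two parties lets the members of each side pool their data. For $k$-way marginals, it cannot prove an exponent above $\lfloor k/2\rfloor$.

*C2: Parties can reuse all their records.* Each party is a curator of its own table. It may publish global statistics of that table many times, in response to the others, so the transcript does not decompose over records.

*C3: Privacy does not hide a known correlation.* The polynomial cost comes from searching among about $d^k$ candidates. Once a protocol finds the right one, it can spend its whole budget there. Bounds obtained by averaging over candidates therefore hold only on data that has no correlation.

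We meet C1 and C2 with an operator convex potential built from each party's posterior. We meet C3 by planting the correlation one record at a time and tracking the value of an optimal stopping problem. Our contributions are as follows.

- We determine the sample complexity of vertical DP synthesis, for marginals and for MRFs, for every fixed order and number of parties (Theorem 1).
- We show that two rounds are optimal and that one round can be polynomially worse. For two parties and $k$-way marginals, the costs are $d^{\lfloor k/2\rfloor}$ and $d^{k-1}$.
- We prove a correlation detection bound for arbitrary multi-party protocols (Theorem 4). It makes no privacy assumption.

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive constants that depend only on $k$, $m$ and the degree bound $\Delta$ defined below. Their values may change between occurrences.

### 2.1 Differential Privacy

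A mechanism is $(\epsilon,\delta)$-DP if replacing one record changes the probability $p$ of any output event to at most $e^\epsilon p+\delta$. We do our accounting with zero-concentrated DP (zCDP).

**Lemma 1** ([6, 20]).

1. *An $\epsilon$-DP mechanism is $\epsilon^2/2$-zCDP. Adding $\mathcal N(0,\sigma^2I)$ to a vector of $\ell_2$ sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.*
2. *The zCDP parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.*
3. *Choose one of $Q$ options with probability proportional to $\exp(b\cdot\mathrm{score})$, where the scores have sensitivity $s$. This is $2bs$-DP, and the expected score is within $(\ln Q)/b$ of the maximum.*

### 2.2 Marginals and Markov Random Fields

Records lie in $\{\pm1\}^{md}$. Let $\mathcal S$ be the family of nonempty sets of at most $k$ attributes. Write $\chi_S(x)$ for the product of the attributes in $S$, and $P(\chi_S)$ for its mean under $P$. Put
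$$\|P-P'\|_{\mathcal S}=\max_{S\in\mathcal S}|P(\chi_S)-P'(\chi_S)|.$$

The class $\mathcal M$ consists of the MRFs $P(x)\propto\exp(\sum_{S\in\mathcal S}\Theta_S\chi_S(x))$ in which $|\Theta_S|\le1$ and each attribute lies in at most $\Delta\ge1$ sets with $\Theta_S\ne0$.

**Lemma 2.** *For any $P,P'$ and $S\in\mathcal S$, the marginals on $S$ satisfy $\mathrm{TV}(P_S,P'_S)\le2^{k/2}\|P-P'\|_{\mathcal S}$. If $P,P'\in\mathcal M$, then $\mathrm{TV}(P,P')\le C\sqrt d\,\|P-P'\|_{\mathcal S}$.*

This lemma and all later results are proved in the Appendix.

## 3 Private Synthesis from Vertically Partitioned Data

### 3.1 Problem Definition

Records $x_1,\dots,x_n$ are drawn independently from an unknown $P$. Party $j$ holds a set $\mathcal A_j$ of $d$ attributes of every record.

A protocol has at most $T$ messages, over finite alphabets of any size. The transcript so far determines the next speaker, whose message depends on that transcript, its own table and its private coins. We write $\Pi_t$ for the first $t$ messages and $\Pi=\Pi_T$. In a *one-round* protocol, a public random string is drawn and each party then sends one message without seeing the others.

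**Adversary model.** The adversary is computationally unbounded and sees $\Pi$, including all shared randomness. We require $\Pi$ to be $(\epsilon,\delta)$-DP. This is the information-theoretic model of multi-party DP [18, 19].

Our protocols protect the replacement of a whole record. Our lower bounds use only replacements within one party's table. They therefore also apply to protocols with private channels and common keys, provided each party is protected against the coalition of everyone else: that coalition sees every message and every common key.

Some such requirement is needed for the question to be nontrivial. With a key that the server can never obtain, the parties can emulate any central mechanism [12].

**Our goal.** The server outputs a distribution $\hat P$, from which synthetic records are sampled. We study two tasks, each to be solved with probability at least $0.9$.

- *Marginal synthesis:* for every $P$, achieve $\mathrm{TV}(P_S,\hat P_S)\le\alpha$ for all $S\in\mathcal S$.
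- *MRF synthesis:* for every $P\in\mathcal M$, achieve $\mathrm{TV}(P,\hat P)\le\alpha$.

### 3.2 Overview of Our Results

Let $r=\min(m,k)$ and $\kappa=k-\lceil k/m\rceil=k-\lceil k/r\rceil$. Define
$$N=\frac{d^{\kappa}}{\epsilon^{2(r-1)}},\qquad N_1=\frac{d^{k-1}}{\epsilon^{2(r-1)}},\qquad \ell=\ln\frac d\delta,\qquad L=2+\ln(TN).$$

**Theorem 1 (Sample Complexity).** *Let $k,m\ge2$, $d\ge2k$, $0<\epsilon\le1$, $0<\delta<1$ and $0<\alpha\le c$. Put $\xi=\alpha$ for marginal synthesis and $\xi=\alpha/\sqrt d$ for MRF synthesis.*

*(a) A two-round protocol solves the task with $CN\ell^r/\xi^2$ records. If $\delta\le1/N$, every protocol with at most $T$ messages needs*
$$n\ \ge\ \frac{c\,N}{\xi^2L^2}\,e^{-C\xi L}.$$

*(b) A one-round protocol solves the task with $CN_1\ell^{2r}/\xi^2$ records. If $\delta\le1/N_1$, every one-round protocol needs $n\ge cN_1/\xi^2$.*

Suppose $T$, $1/\epsilon$ and $1/\delta$ are polynomial in $d$. Then the factor $e^{-C\xi L}$ is bounded below by a constant for MRF synthesis at every accuracy, and for marginal synthesis when $\alpha=O(1/\log d)$. For marginals at constant accuracy it is $d^{-O(\alpha)}$.

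**Table 1.** Exponent of $d$ for marginal synthesis. For MRF synthesis, add 1 in the vertical rows; the central exponent is 1.

| | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|---|
| Trusted curator [7, 16] | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $m=2$ | 1 | 1 | 2 | 2 | 3 |
| $m=3$ | 1 | 2 | 2 | 3 | 4 |
| $m=4$ | 1 | 2 | 3 | 3 | 4 |
| $m\ge k$, or one round | 1 | 2 | 3 | 4 | 5 |

The exponent has a simple meaning. For each marginal, the party that holds most of its attributes can act as a curator, and every other attribute costs a factor $d$. Section 4 achieves this, and Section 5 shows that further interaction cannot improve it.

## 4 Sample-Optimal Protocols

Set $\epsilon_0=c\epsilon/\sqrt\ell$, and let $\zeta\in(0,1)$ be an accuracy parameter.

### 4.1 Two Rounds

Assign each $S\in\mathcal S$ to an *owner*, a party $j$ that maximizes $|S\cap\mathcal A_j|$. Let $B=d^{\kappa/2}\epsilon_0^{-(r-1)}$ and $R=\lceil md/\zeta^2\rceil$.

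- **Phase 1: Encode local parities.** For each record $i$ and each $S\in\mathcal S$ contained in $\mathcal A_j$, party $j$ publishes an independent random sign with mean $\epsilon_0d^{-|S|/2}\chi_S(x_i)$. Let $\tilde\chi_{S,i}$ be this sign times $d^{|S|/2}/\epsilon_0$, and let $\tilde\chi_{\emptyset,i}=1$.

- **Phase 2: Fit a global model at each party.** For each $S$ that it owns, party $j$ computes, without publishing it,
$$q_S=\frac1n\sum_i\chi_{S\cap\mathcal A_j}(x_i)\prod_{j'\ne j}\tilde\chi_{S\cap\mathcal A_{j'},i}.$$
It then runs private multiplicative weights [15, 16], starting from the uniform $P_1$ on $\{\pm1\}^{md}$. For $t=1,\dots,R$, it draws a sign $\sigma_t$ and an owned set $S_t$ with probability proportional to
$$\exp\Big(\frac{\epsilon_0n}{4B\sqrt R}\,\sigma_t\big(q_{S_t}-P_t(\chi_{S_t})\big)\Big),$$
and sets $P_{t+1}\propto P_t\exp(\zeta\sigma_t\chi_{S_t})$. It publishes all its choices in one message. They define the estimates $\hat q_S=\frac1R\sum_{t\le R}P_t(\chi_S)$ for its owned sets.

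- **Phase 3: Merge.** The server outputs a $\hat P$ that minimizes $\max_S|\hat P(\chi_S)-\hat q_S|$. The minimum is over all distributions or over $\mathcal M$, according to the task.

**Theorem 2 (Privacy & Error Analysis).** *This protocol is $(\epsilon,\delta)$-DP. If $n\ge CN\ell^r/\zeta^2$, then $\mathbb E\max_S|\hat q_S-P(\chi_S)|\le C\zeta$.*

### 4.2 One Round

Sets inside a single party are handled by Phase 2, which needs no incoming message for them. For the other sets, divide the records into blocks of size $b=\lceil d/\epsilon_0^2\rceil$, discarding any remainder.

For each set $J$ of parties with $2\le|J|\le r$ and each record $i$, draw public signs $(s^J_{j,i})_{j\in J}$ uniformly subject to having product 1. For each block $I$ and each $S\in\mathcal S$ contained in $\mathcal A_j$, party $j\in J$ publishes
$$y_{J,S,I}=\sum_{i\in I}s^J_{j,i}\chi_S(x_i)+\mathcal N(0,d^{|S|}/\epsilon_0^2),$$
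rounded to a sufficiently fine and wide finite grid. If $S$ meets exactly the parties in $J$, the server uses $\hat q_S=\frac1n\sum_I\prod_{j\in J}y_{J,S\cap\mathcal A_j,I}$. Phase 3 is unchanged.

**Theorem 3 (Privacy & Error Analysis).** *This protocol is $(\epsilon,\delta)$-DP. If $n\ge CN_1\ell^{2r}/\zeta^2$, then $\mathbb E\max_S|\hat q_S-P(\chi_S)|\le C\zeta$.*

## 5 Information Loss across Parties

### 5.1 Joint Leakage

Consider any protocol, private or not, in which $r\ge2$ parties hold $z_1,\dots,z_r\in\{\pm1\}^n$. Let $U_a$ be the law on $\{\pm1\}^r$ with density $1+a\prod_jy_j$ relative to the uniform law. Let $\mathcal L_a$ be the law of $\Pi$ when the $n$ rows $(z_{1,i},\dots,z_{r,i})$ are drawn independently from $U_a$.

Under uniform inputs, define at each time $t$
$$u_{j,i}=\mathbb E[z_{j,i}\mid\Pi_t],\qquad \mu_{j,i}=\mathbb E[z_{j,i}\mid\Pi_t,z_{j,-i}],\qquad \lambda_{j,i}=\mathbb E[\mu_{j,i}^2\mid\Pi_t].$$
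Here $z_{j,-i}$ is $z_j$ without entry $i$. Thus $\lambda_{j,i}$ measures what party $j$ has leaked about record $i$, and $u_{j,i}^2\le\lambda_{j,i}\le1$. The *score* and the *joint leakage* are
$$M_t=\sum_i\prod_ju_{j,i},\qquad Z_t=\sum_i\sum_{h=1}^r\prod_{j\ne h}\lambda_{j,i}.$$
The omitted party $h$ plays the role of the curator in Section 4.1.

**Lemma 3 (Score Bound).** *Under uniform inputs, $\mathbb EM_\tau^2\le2^{2r+1}\,\mathbb EZ_\tau$ for every stopping time $\tau$.*

### 5.2 Detecting a Correlation

Lemma 3 bounds the Fisher information of the transcript at $a=0$. Integrating such a bound over $a$ would require control of the leakage on correlated data, which C3 rules out. The next theorem needs the leakage only on uniform data. We write $\ln_+x=\max(0,\ln x)$.

**Theorem 4 (Correlation Detection).** *Let $0<\gamma\le1/2$, $0<a\le\gamma/(16r)$ and $K>0$. With $\mathbb EZ_T$ computed under uniform inputs,*
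$$\mathrm{TV}(\mathcal L_a,\mathcal L_0)\le K(rnT)^\gamma(\mathbb EZ_T)^{1-\gamma}+\frac{2^{r+3}a}{\sqrt K}+\frac{64a^2\,(1+\ln_+(Krn))}{\gamma K}.$$

Roughly, detecting a bias $a$ requires joint leakage $1/a^2$ even when no bias is present.

In the proof, an observer watches the protocol, pays $K$ per unit of leakage, and may stop at any time. The observer's optimal rule keeps the leakage small, so Lemma 3 applies to the stopped protocol. When one more record is correlated, the observer can keep the old rule, so the optimal payoff falls only slightly. Raising each charge to the power $1-\gamma$ keeps the new correlation from inflating the charges.

### 5.3 Hidden Cross-Party Interactions

Now let the protocol be $(\epsilon,\delta)$-DP. For each $j\le r$, take a set $\mathcal A_j'\subseteq\mathcal A_j$ of at least $d/2$ attributes, and fix all other columns of the table to arbitrary values. Choose $k_1,\dots,k_r\ge1$ with sum $k$. Let $S=S_1\cup\dots\cup S_r$, where the $S_j$ are independent uniformly random $k_j$-subsets of the $\mathcal A_j'$.

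Each $S$ induces a protocol as in Section 5.1. On input $z_j$, party $j$ samples its unfixed columns uniformly subject to $\chi_{S_j}(x_i)=z_{j,i}$ for all $i$, and then runs the given protocol. The resulting law $\mathcal L_a^S$ is the law of the transcript when the unfixed part of each record has density $1+a\chi_S$.

**Lemma 4 (Leakage of Private Protocols).** *For all $i$ and $h$, the induced protocols satisfy, at time $T$,*
$$\mathbb E_S\,\mathbb E\prod_{j\ne h}\lambda_{j,i}\le C\big(\epsilon^{2(r-1)}d^{-(k-k_h)}+\delta\big).$$

**Theorem 5 (Hidden Interaction).** *Let $0<a\le1/(32r)$. Then $\mathbb E_S\mathrm{TV}(\mathcal L_a^S,\mathcal L_0)\le1/50$ in each of the following cases.*

*(a) All $k_j\le\lceil k/r\rceil$, $\delta\le1/N$, and $n\le cNe^{-16raL}/(aL)^2$.*

*(b) The protocol has one round, $k_r=1$, $\delta\le1/N_1$, and $n\le cN_1/a^2$.*

The density $1+a\chi_S$ is an MRF with a single factor. So even learning the structure of an MRF takes polynomially many records in the vertical setting, while a trusted curator needs only polylogarithmically many [24]. To obtain the MRF bound in Theorem 1, we hide $\Theta(d)$ weak factors at once.

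## 6 Related Work

**Private data synthesis.** The central benchmarks come from private multiplicative weights [15, 16], fingerprinting codes [7] and private hypothesis selection [5]. Zhang et al. [24] study private learning of MRFs. For vertical data, there are methods based on latent trees [22], GANs [17] and MRFs [25], and Cohen-Addad et al. [10] study pattern counting. These works do not determine the sample complexity of synthesis.

**Vertical estimation with DP.** McGregor et al. [19] proved a $\tilde\Omega(\sqrt n)$ error bound for two-party inner products. Kairouz et al. [18] treat parties that hold one bit each, and Amorino and Gloter [2] treat componentwise local privacy.

The closest results concern two parties. Chakraborty et al. [9] find the minimax rates for a scalar correlation. Moayedi et al. [21] settle one-round covariance estimation. Auddy et al. [3] separate interactive from non-interactive linear regression, for protocols that use fresh records in each round. Section 4 extends two devices from these papers: replying to another party's noisy records, and multiplying noisy block sums. Our correlated signs resemble those in sketches for multi-way joins [11].

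**Communication lower bounds.** Hadar et al. [14] bound two-party correlation detection by information cost. Girish et al. [13] analyze the two-party version of the martingale $M_t$, and add messages to the protocol to control the posterior covariance. The matrix potential in Lemma 3 replaces that step and gives products of leakages for any number of parties.

Passing from a first-order bound to a finite bias by random restrictions is standard when the bound survives every restriction [1]. Ours does not, which is why we use optimal stopping. Braverman et al. [4] also bound distinguishability by information under the null hypothesis, for machines with independent samples. Lemma 4 adapts the orthogonality argument used in local privacy [23], and Lemma 5 below is a two-point inequality of hypercontractive type.

## 7 Conclusion

Splitting the attributes among $m$ parties raises the cost of private $k$-way marginal synthesis from $\sqrt d$ to $d^{k-\lceil k/m\rceil}$ records. It multiplies the cost of MRF synthesis by the same power of $d$. A second round can save a polynomial factor, and polynomially many further rounds cannot.

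We have not removed the dependence on $\log T$, or the $O(\alpha)$ loss in the exponent for marginals at constant accuracy. Our protocols are optimal in records, but like central multiplicative weights they take time exponential in $d$.

## A Appendix

### A.1 Proof of Lemma 2

The first claim follows from Cauchy–Schwarz and Parseval's identity on $\{\pm1\}^S$.

For the second, let $h=\Theta'-\Theta$ and $H=\sum_Sh_S\chi_S$. Let $\mathcal F$ be the union of the supports of $\Theta$ and $\Theta'$, so $|\mathcal F|\le2\Delta md$. With $P^t\propto Pe^{tH}$,
$$D:=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)=P'(H)-P(H)=\int_0^1\mathrm{Var}_{P^t}(H)\,dt.$$
Each $P^t$ has bounded degree and bounded weights. Hence any bounded set of attributes takes each value with probability at least $c$, conditionally on the rest.

Greedy coloring gives $\mathcal F'\subseteq\mathcal F$ with $\sum_{S\in\mathcal F'}h_S^2\ge c\|h\|_2^2$, such that no member of $\mathcal F$ meets two members of $\mathcal F'$. Condition on the attributes outside $\bigcup\mathcal F'$. The blocks $x_S$, for $S\in\mathcal F'$, become independent, and $H$ becomes a sum of functions of single blocks.

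In the function of block $S$, the coefficient of $\chi_S$ is $\psi_S=\sum_{S'\supseteq S}h_{S'}\chi_{S'\setminus S}$. So that function has conditional variance at least $c\psi_S^2$. Moreover, $\psi_S$ depends on boundedly many attributes and has constant term $h_S$, so $\mathbb E\psi_S^2\ge ch_S^2$. Therefore
$$c\|h\|_2^2\le D\le\sqrt{|\mathcal F|}\,\|h\|_2\,\|P-P'\|_{\mathcal S}.$$
This gives $D\le Cd\,\|P-P'\|_{\mathcal S}^2$, and Pinsker's inequality finishes the proof. ∎

### A.2 Proofs of Theorems 2 and 3

**Privacy.** A sign in Phase 1 for a set of size $s$ is $3\epsilon_0d^{-s/2}$-DP. One record affects at most $md^s$ such signs, so Phase 1 is $C\epsilon_0^2$-zCDP.

The function $s-\lceil s/m\rceil$ is nondecreasing. Hence at most $\kappa$ attributes of any $S\in\mathcal S$ lie outside its owner, spread over at most $r-1$ parties. Each summand of $q_S$ is thus at most $B$ in absolute value. Given Phase 1, the scores have sensitivity $2B/n$, so each selection is $\epsilon_0/\sqrt R$-DP.

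In Section 4.2, fix $J$, $j$ and $s=|S|$. The released vector has $\ell_2$ sensitivity at most $2d^{s/2}$, so it is $2\epsilon_0^2$-zCDP. Both protocols are therefore $C\epsilon_0^2$-zCDP, and hence $(\epsilon,\delta)$-DP by Lemma 1.

**Error with two rounds.** The summands of $q_S$ are independent with mean $P(\chi_S)$. By Hoeffding's lemma, $\eta=\max_S|q_S-P(\chi_S)|$ satisfies $\mathbb E\eta\le B\sqrt{2\ln(2|\mathcal S|)/n}$. The same lemma gives
$$\mathrm{KL}(P\|P_{t+1})\le\mathrm{KL}(P\|P_t)-\zeta\sigma_t(P-P_t)(\chi_{S_t})+\zeta^2/2.$$
Since $\mathrm{KL}(P\|P_1)\le md$, the average of $\sigma_t(P-P_t)(\chi_{S_t})$ over $t\le R$ is at most $2\zeta$. By Lemma 1 and convexity, each party's owned sets satisfy
$$\mathbb E\max_S|\hat q_S-P(\chi_S)|\le2\zeta+2\,\mathbb E\eta+\frac{4B\sqrt R\,\ln(2|\mathcal S|)}{\epsilon_0n}.$$
We have $B\ge\sqrt d/\epsilon_0$ and $n\ge CB^2\ell/\zeta^2$, so the right side is at most $4\zeta$. Now sum over the parties.

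**Error with one round.** Sets inside one party are covered by the preceding argument, since $N_1\ge N$. Let $S$ meet exactly the parties in $J$, where $|J|\ge2$.

For a fixed record, any proper subfamily of the signs is independent and uniform. Hence $\mathbb E\prod_{j\in J}s^J_{j,i_j}$ is 1 if all the $i_j$ are equal and 0 otherwise. So $\hat q_S$ is unbiased, up to a rounding error that can be made arbitrarily small.

Each $y_{J,S\cap\mathcal A_j,I}$ is centered and subgaussian with variance proxy $3d^{|S\cap\mathcal A_j|}/\epsilon_0^2$. By Hölder's inequality, the product over $J$ has $L^p$ norm at most $Cp^{r/2}d^{k/2}\epsilon_0^{-r}$ for $p\ge2$. The blocks are independent, so the Marcinkiewicz–Zygmund inequality gives
$$\|\hat q_S-P(\chi_S)\|_p\le Cp^{(r+1)/2}\,\frac{\sqrt{n/b}}{n}\,d^{k/2}\epsilon_0^{-r}\le Cp^{(r+1)/2}\sqrt{\frac{d^{k-1}}{n\,\epsilon_0^{2(r-1)}}}.$$
Taking $p=2+\ln|\mathcal S|$ bounds the expected maximum by $C\zeta$. ∎

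### A.3 Proof of Lemma 3

We use the rectangle property of protocols. A prefix $v$ occurs with probability $\prod_jf_j^v(z_j)$, where $f_j^v(z_j)$ is the probability that the coins of party $j$ are consistent with $v$. A message changes only its speaker's factor. Thus independent inputs remain independent given $\Pi_t$, and a message changes only its speaker's posterior. Messages that do not depend on the inputs, such as public coins, are attributed to party 1. We pad the protocol to exactly $T$ messages.

For symmetric $n\times n$ matrices, put $\langle X_1,\dots,X_r\rangle=\sum_{i,i'}\prod_j(X_j)_{ii'}$. By the Schur product theorem, this form is nonnegative on positive semidefinite matrices. It is therefore monotone in each argument when the others are positive semidefinite.

Let $\bar z_j=(1,z_j)$, indexed by $0,\dots,n$, and let $\Sigma_j=\mathbb E[\bar z_j\bar z_j^\top\mid\Pi_t]$. Let $G_j$ and $H_j$ be the submatrices, on the indices $1,\dots,n$, of
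$$(\Sigma_j-I)(\Sigma_j+I)^{-1}(\Sigma_j-I)\qquad\text{and}\qquad4(\Sigma_j+I)^{-1},$$
respectively. Then $G_j\succeq0$ and $0\preceq H_j\preceq4I$.

**Step 1: two bounds on $G_j$.** Drop the index $j$. For $y\in\mathbb R^n$, extended by $y_0=0$,
$$y^\top Gy=\max_{w\in\mathbb R^{n+1}}\ \big\{2w^\top(\Sigma-I)y-w^\top(\Sigma+I)w\big\}.$$
Taking $w=\frac12(u^\top y)e_0$ shows that $uu^\top\preceq2G$.

Next take $y=e_i$ and any $w$. Let $Q=w^\top(\Sigma+I)w$ and $\phi=\sum_{i'\ne i}w_{i'}\bar z_{i'}$. Conditionally on $\Pi_t$,
$$w^\top(\Sigma-I)e_i=\mathbb E[z_i\phi]=\mathbb E[\mu_i\phi],\qquad \mathbb E\phi^2\le2\,\mathbb E(w^\top\bar z)^2+2w_i^2\le2Q.$$
By Cauchy–Schwarz, $G_{ii}\le\max_{Q\ge0}(2\sqrt{2\lambda_iQ}-Q)=2\lambda_i$.

**Step 2: a supermartingale.** We have $(x-1)^2/(x+1)=x-3+4/(x+1)$. So $G_j-H_j$ is a submatrix of $\Sigma_j-3I$, and it is a martingale. Matrix inversion is operator convex. Hence $H_j$, and therefore $G_j$, is a submartingale in the order $\preceq$. Define
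$$\Psi_t=\langle G_1,\dots,G_r\rangle-\sum_h\langle H_h,(G_j)_{j\ne h}\rangle.$$

Suppose party $s$ speaks next. The first term and the term $h=s$ combine to $\langle G_s-H_s,(G_j)_{j\ne s}\rangle$, which has zero drift. In each remaining bracket only $G_s$ changes, and the other arguments are positive semidefinite, so that bracket has nonnegative drift. Hence $\Psi$ is a supermartingale. At time 0 every $G_j$ vanishes, so $\Psi_0=0$.

Combining the two steps at time $\tau$,
$$\mathbb EM_\tau^2=\mathbb E\langle u_1u_1^\top,\dots,u_ru_r^\top\rangle\le2^r\,\mathbb E\langle G_1,\dots,G_r\rangle\le2^r\sum_h\mathbb E\langle4I,(G_j)_{j\ne h}\rangle\le2^{2r+1}\,\mathbb EZ_\tau.\qquad∎$$

### A.4 Proof of Theorem 4

We first bound the effect of correlating a single record.

**Lemma 5.** *Let $0<\gamma\le1/2$, $0<\theta\le\gamma/(8r)$ and $u,u'\in[-1,1]^r$. Then*
$$\mathbb E_{y\sim U_\theta}\prod_j(1+u_jy_j)^\gamma(1+u_j'y_j)^{1-\gamma}\le1+\theta\prod_ju_j+\frac{16\theta^2}\gamma\sum_h\prod_{j\ne h}u_j^2.$$

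*Proof.* Write the $j$th factor as $A_j(1+b_jy_j)$. We may assume that every $A_j>0$. The left side equals $(1+\theta\prod_jb_j)\prod_jA_j$. Put $\eta_j=|u_j-u_j'|$ and $w_h=\prod_{j\ne h}|u_j|$.

The ratio $(1+b_j)/(1-b_j)\in[0,\infty]$ is a weighted geometric mean of the corresponding ratios for $u_j$ and $u_j'$. So $b_j$ lies between $u_j$ and $u_j'$. Telescoping twice gives
$$\Big|\prod_jb_j-\prod_ju_j\Big|\le\sum_j\eta_j\Big(w_j+\sum_{j'<j}\eta_{j'}\Big)\le\sum_j\Big(\eta_jw_j+\frac r2\eta_j^2\Big).$$

Let $p,p'$ be the laws on $\{\pm1\}$ with means $u_j,u_j'$. By Jensen's inequality and the bound $(\sum\sqrt{pp'})^2\le1-\mathrm{TV}(p,p')^2$,
$$A_j=\mathbb E_{p'}(p/p')^\gamma\le\Big(\sum\sqrt{pp'}\Big)^{2\gamma}\le e^{-\gamma\eta_j^2/4}.$$

Since $1+\theta\prod_ju_j\ge1/2$, the left side of the lemma is at most
$$\Big(1+\theta\prod_ju_j\Big)\exp\sum_j\Big(2\theta w_j\eta_j+r\theta\eta_j^2-\frac\gamma4\eta_j^2\Big).$$
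As $r\theta\le\gamma/8$, maximizing over each $\eta_j$ bounds the exponent by $x=8\theta^2\gamma^{-1}\sum_jw_j^2$. Finally, $x\le\theta\le1/32$, so $(1+\theta)(e^x-1)\le2x$. ∎

To prove the theorem, put $\theta=2a$ and fix a test $g(\Pi)\in[0,1]$.

**Step 1: restrictions and charges.** A *restriction* $\rho$ fixes some rows to values in $\{\pm1\}^r$. The other rows are *free* and uniform. We write $\mathbb E_\rho$ for expectation under this input law. Hard-wiring the fixed rows gives a protocol on the free rows. Let $M_t$ and $Z_t$ now denote its score and joint leakage, so that Lemma 3 applies to them. Note that $M_t=\mathbb E_\rho[\sum_{i\text{ free}}\prod_jz_{j,i}\mid\Pi_t]$ is a martingale.

Let party $s$ speak after the prefix $\Pi_t=v$. Under uniform inputs, let $\nu_i\in[0,1]$ be the variance of the next value of $\mu_{s,i}$, conditionally on $\Pi_t=v$ and $z_{s,-i}$. Regard $\mu_{j,i}$ as a function of $(v,z_j)$ and $\nu_i$ as a function of $(v,z_s)$, with value 0 where undefined.

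By the rectangle property, these same functions give the conditional mean and variance under every restriction that leaves row $i$ free. Consequently
$$\mathbb E_\rho[Z_{t+1}-Z_t\mid\Pi_t]=\sum_{i\text{ free}}\sum_{h\ne s}D_{t,i,h},\qquad D_{t,i,h}=\mathbb E_\rho[\nu_i\mid\Pi_t]\prod_{j\ne h,s}\mathbb E_\rho[\mu_{j,i}^2\mid\Pi_t].\tag{1}$$
The formula for $D_{t,i,h}\in[0,1]$ makes sense for fixed rows too. Define the *charge*
$$X_t=\sum_{i=1}^n\sum_{h\ne s}D_{t,i,h}^{1-\gamma}.$$
Then $Z$ is a nonnegative submartingale with $Z_0=0$ and drift at most $X_t$.

**Step 2: optimal stopping.** For a stopping time $\tau\le T$, let
$$Y=g(\Pi)\mathbf 1[\tau=T]-K\sum_{t<\tau}X_t,\qquad V(\rho)=\max_\tau\mathbb E_\rho Y.$$
Clearly $V(\rho)\le\mathbb E_\rho g$. For the empty restriction, take $\tau=T$. The total charge has at most $rnT$ terms, so Hölder's inequality and (1) give
$$V(\emptyset)\ge\mathbb E_{\mathcal L_0}g-K(rnT)^\gamma(\mathbb E_\emptyset Z_T)^{1-\gamma}.\tag{2}$$

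Now fix $\rho$ and an optimal $\tau$. Stopping immediately is always allowed, and $g\le1$. Hence, almost surely on $\{\tau>t\}$,
$$\mathbb E_\rho\Big[\sum_{t\le t'<\tau}X_{t'}\ \Big|\ \Pi_t\Big]\le\frac1K.\tag{3}$$
In particular, $\mathbb E_\rho Z_\tau\le\mathbb E_\rho\sum_{t<\tau}X_t\le1/K$. Applying (3) again,
$$\mathbb E_\rho\Big(\sum_{t<\tau}X_t\Big)^2\le2\,\mathbb E_\rho\sum_{t<\tau}X_t\sum_{t\le t'<\tau}X_{t'}\le\frac2{K^2}.$$
Thus $\mathbb E_\rho Y^2\le3$. By Cauchy–Schwarz and Lemma 3,
$$|\mathbb E_\rho[YM_\tau]|\le2^{r+2}/\sqrt K.\tag{4}$$

For $x>0$, apply (3) at the first time that $Z_t>x$. Doob's maximal inequality then gives
$$K\,\mathbb E_\rho\sum_{t<\tau}X_t\mathbf 1[Z_t>x]\le\Pr_\rho\Big[\max_{t\le\tau}Z_t>x\Big]\le\min\Big(1,\frac1{Kx}\Big).$$
Since $Z_t\le rn$, integrating over $x\in[0,rn]$ yields
$$K\,\mathbb E_\rho\sum_{t<\tau}X_tZ_t\le\frac{1+\ln_+(Krn)}K.\tag{5}$$

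**Step 3: correlating one more row.** Let $\rho'$ extend $\rho$ by fixing a free row $i$ to $y\sim U_\theta$. Prefixes of probability zero under $\rho$ also have probability zero under $\rho'$. For any other prefix $v$, we have $\Pr_{\rho'}[v]=\Pr_\rho[v]\prod_j(1+u_{j,i}y_j)$, where $u_{j,i}$ is evaluated under $\rho$ at $v$. Hence
$$\mathbb E_y\Pr_{\rho'}[v]=\Pr_\rho[v]\Big(1+\theta\prod_ju_{j,i}\Big).\tag{6}$$

Each term of the charge at $v$ has the form $\prod_j\mathbb E_\rho[\varphi_j(z_j)\mid v]^{1-\gamma}$, with functions $\varphi_j\ge0$ that do not depend on the restriction. Under $\rho'$, this term multiplied by $\Pr_{\rho'}[v]$ equals
$$\prod_j\big(\mathbb E_{\rho'}f_j^v\big)^\gamma\big(\mathbb E_{\rho'}[f_j^v\varphi_j]\big)^{1-\gamma}.$$
Here $\mathbb E_{\rho'}f_j^v=(1+u_{j,i}y_j)\,\mathbb E_\rho f_j^v$. Likewise, $\mathbb E_{\rho'}[f_j^v\varphi_j]=(1+u_j'y_j)\,\mathbb E_\rho[f_j^v\varphi_j]$ for some $u_j'\in[-1,1]$. Apply Lemma 5 to each term and use $u_{j,i}^2\le\lambda_{j,i}$. With $X_t'$ denoting the charge under $\rho'$, this gives
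$$\mathbb E_y\big[\Pr_{\rho'}[v]\,X_t'\big]\le\Pr_\rho[v]\,X_t\Big(1+\theta\prod_ju_{j,i}+\frac{16\theta^2}\gamma\sum_h\prod_{j\ne h}\lambda_{j,i}\Big).\tag{7}$$

Bound $V(\rho')$ from below by using the stopping time $\tau$ that is optimal for $\rho$. Summing (6) and (7) over prefixes and free rows,
$$\begin{aligned}\sum_{i\text{ free}}\big(\mathbb E_yV(\rho')-V(\rho)\big)&\ge\theta\,\mathbb E_\rho\Big[g\,\mathbf 1[\tau=T]M_T-K\sum_{t<\tau}X_tM_t\Big]-\frac{16\theta^2}\gamma K\,\mathbb E_\rho\sum_{t<\tau}X_tZ_t\\&=\theta\,\mathbb E_\rho[YM_\tau]-\frac{16\theta^2}\gamma K\,\mathbb E_\rho\sum_{t<\tau}X_tZ_t.\end{aligned}$$
The equality holds because $M$ is a martingale and $X_t\mathbf 1[t<\tau]$ is determined by $\Pi_t$. By (4) and (5), the right side is at least $-\Gamma$, where $\Gamma$ is the sum of the last two terms in Theorem 4.

**Step 4: interpolation.** Let $\rho_\beta$ fix each row independently with probability $\beta$, to a value drawn from $U_\theta$. The function $F(\beta)=\mathbb EV(\rho_\beta)$ is a polynomial. Differentiating one row at a time,
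$$F'(\beta)=\frac1{1-\beta}\,\mathbb E\sum_{i\text{ free}}\big(\mathbb E_yV(\rho_\beta')-V(\rho_\beta)\big)\ge-\frac\Gamma{1-\beta}.$$
Averaged over $\rho_{1/2}$, the rows are independent with law $U_a$. Therefore
$$\mathbb E_{\mathcal L_a}g\ge F(1/2)\ge V(\emptyset)-\Gamma\ln2.$$
Combine this with (2) and maximize over $g$. ∎

### A.5 Proof of Lemma 4

Let $x_{j,i}$ be the unfixed part of record $i$ at party $j$. Under uniform inputs, let $p_j$ be its density given $\Pi$ and $x_{j,-i}$, relative to the uniform law. Write $\hat p_j(S_j)=\mathbb E_x[p_j(x)\chi_{S_j}(x)]$ for uniform $x$.

The vector $z_{j,-i}$ is a function of $x_{j,-i}$. So Jensen's inequality gives $\lambda_{j,i}\le\mathbb E[\hat p_j(S_j)^2\mid\Pi]$. The joint law of the tables and $\Pi$ does not depend on $S$, and the tables are independent given $\Pi$. Hence
$$\mathbb E_S\,\mathbb E\prod_{j\ne h}\lambda_{j,i}\le\mathbb E\prod_{j\ne h}\Lambda_j,\qquad\Lambda_j=\mathbb E_{S_j}\hat p_j(S_j)^2\le1.$$

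Fix all data other than $x_{j,i}$. Let $Q_x$ be the law of $\Pi$ when $x_{j,i}=x$, and let $\bar Q=\mathbb E_xQ_x$. By the rectangle property, $p_j(x)=Q_x(\Pi)/\bar Q(\Pi)$. Averaging the privacy inequalities shows that $Q_x\le e^\epsilon\bar Q+\delta$ and $\bar Q\le e^\epsilon Q_x+\delta$ on every event. Thus
$$\mathbb E_{\bar Q}\,(p_j(x)-e^\epsilon)_+\le\delta,\qquad\mathbb E_{\bar Q}\,(e^{-\epsilon}-p_j(x))_+\le\delta.$$

Let $p_j^\circ$ be $p_j$ clipped to $[e^{-\epsilon},e^\epsilon]$, and let $\eta_j=\mathbb E_x|p_j-p_j^\circ|$. Then $\mathbb E\eta_j\le2\delta$, $\eta_j\le2$ and $|p_j^\circ-1|\le2\epsilon$. The possible functions $\chi_{S_j}$ are orthonormal, have mean zero, and number at least $cd^{k_j}$. Bessel's inequality gives
$$\Lambda_j\le C\epsilon^2d^{-k_j}+4\eta_j.$$
Since also $\Lambda_j\le1$, we get $\prod_{j\ne h}\Lambda_j\le\prod_{j\ne h}(C\epsilon^2d^{-k_j})+4\sum_j\eta_j$. Take expectations. ∎

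### A.6 Proof of Theorem 5

**(a)** Here $k-k_h\ge\kappa$ for every $h$, so Lemma 4 gives $\mathbb E_S\mathbb EZ_T\le Cn/N$. Put $\gamma=\max(1/L,16ra)\le1/2$ and
$$W=\frac nN(TN)^\gamma\le\frac nN\,e^{1+16raL}.$$
Apply Theorem 4 with the same $K$ for every $S$. By concavity, its first term has average at most $CKW$. Take $K=c_1/W$, with $c_1\le1/r$ small enough that this is at most $1/100$.

Then $Krn\le N$, so $1+\ln_+(Krn)\le L$. Also $1/\gamma\le L$. The other two terms are therefore at most $C(a\sqrt W+a^2L^2W)$. The assumption on $n$, with $c$ small, makes this at most $1/100$.

**(b)** Let $\Pi'$ consist of the public string and the messages of parties $1,\dots,r-1$. The transcript is a randomized function of $(\Pi',z_r)$. The joint law of $(\Pi',z_1,\dots,z_{r-1})$ does not depend on $a$. Under $U_a$,
$$\mathbb E[z_{r,i}\mid\Pi',\text{ all rows other than }i]=a\prod_{j<r}\mu_{j,i}.$$
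A sign with mean $b$ has divergence at most $b^2$ from a uniform sign. The chain rule over $i$ and Jensen's inequality give
$$\mathrm{KL}(\mathcal L_a^S\|\mathcal L_0)\le a^2\sum_i\mathbb E\prod_{j<r}\mu_{j,i}^2=a^2\sum_i\mathbb E\prod_{j<r}\lambda_{j,i}.$$
By Lemma 4 with $h=r$, the average over $S$ is at most $Ca^2n/N_1$. Apply Pinsker's inequality. ∎

### A.7 Proof of Theorem 1

**Upper bounds.** Take $\zeta=c\xi$ in Theorem 2 or 3. Since $P$ is a candidate in Phase 3, Markov's inequality gives $\|\hat P-P\|_{\mathcal S}\le C\zeta$ with probability at least $0.9$. Lemma 2 then gives the required accuracy.

For the lower bounds, choose $k_1,\dots,k_r$ as in the corresponding case of Theorem 5. Suppose that a protocol solves the task with $n$ below the claimed bound.

**Marginal synthesis.** Take $a=5\alpha$. Compare the uniform distribution with the density $1+a\chi_S$, conditioning on the columns of any parties beyond the first $r$. An accurate output has $|\hat P(\chi_S)-P(\chi_S)|\le2\alpha$. So the test $\hat P(\chi_S)>a/2$ distinguishes the two with advantage at least $0.8$, for every $S$. This contradicts Theorem 5.

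**MRF synthesis.** Let $w=\lfloor d/(2k)\rfloor$ and $a=C_1\alpha/\sqrt d$. Choose disjoint sets $S^1,\dots,S^w$ uniformly at random, each with $k_j$ attributes from party $j$. Choose $\sigma\in\{0,1\}^w$ uniformly. Let $P_\sigma$ have density $\prod_e(1+a\sigma_e\chi_{S^e})$. It belongs to $\mathcal M$.

Fix $e$. Condition on the other sets, their bits, their columns, and the columns of any parties beyond the first $r$. At least $d/2$ attributes remain at each of the first $r$ parties. We are in the setting of Section 5.3, with $S=S^e$ and bias $a\sigma_e$. By Theorem 5, any guess of $\sigma_e$ from $\Pi$ and the sets is wrong with probability at least $0.49$. So every estimate of $\sigma$ makes at least $0.49w$ errors in expectation.

On the other hand, suppose $\sigma$ and $\sigma'$ differ in at least $w/4$ places. Then they differ in the same direction in some $w'\ge w/8$ places. The parities $\chi_{S^e}$ are independent, so
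$$\mathrm{TV}(P_\sigma,P_{\sigma'})\ge\mathrm{TV}\Big(\mathrm{Bin}\big(w',\tfrac12\big),\mathrm{Bin}\big(w',\tfrac{1+a}2\big)\Big)\ge c\min(1,a\sqrt{w'})>2\alpha,$$
when $C_1$ is large and $\alpha$ is small.

Let $\hat\sigma$ minimize $\mathrm{TV}(P_{\hat\sigma},\hat P)$. With probability at least $0.9$, we have $\mathrm{TV}(P_{\hat\sigma},P_\sigma)\le2\alpha$, and then $\hat\sigma$ makes fewer than $w/4$ errors. Its expected number of errors is thus at most $0.35w$, a contradiction. ∎
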